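# Projected e-detectors: sharp detection delays for sub-Gaussian and sub-exponential classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shin, Ramdas and Rinaldo bound the delay of their mixture e-detectors by about $\log(1/\alpha)/D(Q)$, where $1/\alpha$ is the average run length and $D(Q)$ is the growth rate of the best single exponential increment. We prove a nonasymptotic bound with a rate $I(Q)\ge D(Q)$ that can be larger by any factor, and we allow dependent, nonstationary post-change data. For the one-sided sub-Gaussian and sub-exponential pre-change classes, $I(Q)$ is the best possible rate, and we go on to the minimax second-order term. Write $\ell=\log\log(1/\alpha)$. For the sub-Gaussian class and arbitrary post-change laws with tails $e^{-|x/b|^p}$, $p<2$, this term is asymptotically $\frac1{3\pi}\int_0^\infty(\ell-(x/b)^p)_+^{3/2}dx$. For $p=2$ it has order $\ell^2$, and for the sub-exponential class with $p=2$ it is asymptotically $\ell^2/(4\log\ell)$. Our detectors mix over increments that need not be valid individually, and restore validity by projection. The constant $1/(3\pi)$ comes from a bound on nonintersecting Brownian bridges.

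## 1. Introduction

A data stream $X_1,X_2,\dots$ follows an unknown law $P\in\mathcal P$ up to an unknown time $\nu$, and an unknown law $Q$ afterwards. A detection procedure is a stopping time $N$. We call it *valid* if its average run length (ARL) in the absence of a change satisfies $\inf_{P\in\mathcal P}\mathbb E_{P,\infty}N\ge1/\alpha$. Its speed is measured by the delays of Lorden [17] and Pollak [20],
$$\mathcal J_L(N;Q)=\sup_{P,\nu}\operatorname{ess\,sup}\mathbb E_{P,\nu,Q}[(N-\nu)_+\mid\mathcal F_\nu],\qquad \mathcal J_P(N;Q)=\sup_{P,\nu}\mathbb E_{P,\nu,Q}[N-\nu\mid N>\nu],$$
which satisfy $\mathcal J_P\le\mathcal J_L$. We ask how small these can be when $\mathcal P$ is defined only through bounds on moment generating functions. Throughout,
$$a:=\log(1/\alpha),\qquad \ell:=\log a .$$

### 1.1. Prior work and our contributions

Shin, Ramdas and Rinaldo [24] introduced e-detectors and built them from increments $L^\lambda(x)=\exp\{\lambda s(x)-\psi(\lambda)v(x)\}$. They run one detector for each $\lambda$ in a grid and average the results. For iid post-change data, their main delay bound [24, Theorem 4.3] is
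$$\mathcal J_L\le\frac{g_\alpha}{D(Q)}+\frac{\operatorname{Var}_Q\log L^{\lambda^{\rm op}}}{D(Q)^2}+1,\qquad D(Q)=\max_\lambda\mathbb E_Q\log L^\lambda, \tag{1}$$
where $\lambda^{\rm op}$ is the maximizer and $g_\alpha=a+O(\ell)$.

Much of the first-order theory has since been settled. Ram and Ramdas [21] proved the lower bound $(1-o(1))\,a/\inf_P\mathrm{KL}(Q\|P)$ for every iid pre-change class, and attained it for bounded means. Ramdas [22] characterized the iid models in which one e-detector has the optimal leading constant at every alternative. Larsson, Ramdas and Ruf [15, 16] showed that the e-variables of a one-sided sub-$\psi$ class are the functions dominated by mixtures of the $L^\lambda$, and developed the associated duality.

**Limitations of prior work.** The constant $D(Q)$ in (1) is not optimal in general, and (1) needs iid post-change data. The optimality results of [21, 22] leave an $o(a)$ remainder. In parametric families this remainder has order $\ell$; see [19] for tests and the discussion in [8] for change detection. We know of no corresponding result for the sub-Gaussian or sub-exponential classes.

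**Our contributions.**

1. For general $(s,v,\psi)$, we give a nonasymptotic delay bound whose leading constant is the growth rate $I(Q)$ of the best *mixture* of increments (Theorem 3.1). It requires neither independence, stationarity nor a finite variance after the change.
2. For $\psi(\lambda)=\lambda^2/2$, we prove matching upper and lower bounds on the second-order term in three regimes, with the exact constant in two of them (Theorem 4.2). This is our main result. The lower bounds cover all valid procedures, and the post-change law is restricted only by its tails and its separation from $\mathcal P$.

Several ingredients are borrowed. Competing with the best fixed mixture is Cover's portfolio problem [4]. Exponential weights with a projection step appear in [10, 11]. The orders $\ell^2$ and $\ell^2/\log\ell$ are familiar from the entropy of Gaussian mixtures [3, 6, 12]. Those entropy bounds do not give our constants, and our post-change laws need not be Gaussian mixtures.

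### 1.2. Example: a change that produces rare bursts

Let the pre-change data be $1$-sub-Gaussian, so that $L^\lambda(x)=e^{\lambda x-\lambda^2/2}$. Let $Q=(1-\epsilon)\mathcal N(0,1)+\epsilon\mathcal N(\mu/\epsilon,1)$. Then $D(Q)=\mu^2/2$ for every $\epsilon$.

Now use the increment $(1-\epsilon)+\epsilon L^{\mu/\epsilon}$. Keeping only the matching summand under each component of $Q$ shows that its expected logarithm is at least
$$\mu^2/(2\epsilon)+\epsilon\log\epsilon+(1-\epsilon)\log(1-\epsilon).$$
For $\mu=0.2$ and $\epsilon=0.05$ this exceeds $10D(Q)$. The ratio is unbounded as $\epsilon\to0$.

**Paper outline.** Section 2 constructs the detectors. Section 3 treats general exponential increments, and Section 4 contains the optimality results. Section 5 lists what remains open. Proofs are in the appendices.

## 2. Change detection using projected mixtures

### 2.1. Problem setup

The filtration $(\mathcal F_n)$ is generated by the data and possibly an independent random seed. Let $s$ and $v\ge0$ be measurable. Let $\psi$ be continuous on a closed set $\Lambda\subset\mathbb R$, with $0\in\Lambda$ and $\psi(0)=0$. The class $\mathcal P$ consists of all laws of the stream under which
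$$\mathbb E[L^\lambda(X_n)\mid\mathcal F_{n-1}]\le1\quad\text{for all }n\ge1,\ \lambda\in\Lambda. \tag{2}$$
For a probability measure $W$ on $\Lambda$, the mixture $L^W:=\int L^\lambda\,dW(\lambda)$ also satisfies (2). For a law $Q$ of one observation, set
$$I(Q):=\sup_W\mathbb E_Q\log L^W\ \ge\ D(Q).$$

**Definition 2.1 (Drift).** The post-change data have *drift $I$* if, for some $W$, we have $\mathbb E[\log L^W(X_i)\mid\mathcal F_{i-1}]\ge I$ for all $i>\nu$.

Data drawn iid from $Q$ have drift $I$ for every $I<I(Q)$. In general, the definition allows arbitrary dependence on the past.

### 2.2. Dictionaries and projected e-detectors

**Definition 2.2 (Dictionary).** A *dictionary* is a finite set $\mathcal D$ of measurable functions, each bounded away from $0$ and $\infty$. Let $\mathcal C$ be the closure of the convex set of probability vectors $\rho$ on $\mathcal D$ such that $\sum_f\rho(f)f\le L^W$ everywhere for some $W$. The dictionary has *loss* $\delta(\cdot)\ge0$ if for every $W$ there is $\rho\in\mathcal C$ with
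$$\sum_f\rho(f)\log f(x)\ge\log L^W(x)-\delta(x)\quad\text{for all }x.$$

Members of $\mathcal D$ may violate (2). This permits unbiased random rounding of $L^W$, for which a relative error $\epsilon$ causes a loss of only $\epsilon^2$. The sharp constants in Section 4 rely on this.

Assume $\mathcal C\neq\emptyset$, and let $\Pi\tilde\rho$ minimize $\mathrm{KL}(\rho\|\tilde\rho)$ over $\rho\in\mathcal C$. For a starting time $j$, let $\rho_j$ be the projection of the uniform vector. For $n\ge j$, define
$$\tilde\rho_{n+1}(f)\propto\rho_n(f)f(X_n),\qquad \rho_{n+1}=\Pi\tilde\rho_{n+1},\qquad E_n^{(j)}(\mathcal D)=\prod_{i=j}^n\sum_f\rho_i(f)f(X_i).$$
Given dictionaries $\mathcal D_1,\mathcal D_2,\dots$, the *projected e-detector* and its stopping time are
$$M_n=\sum_{k\ge1}\frac1{k(k+1)}\sum_{j=1}^nE_n^{(j)}(\mathcal D_k),\qquad N_\alpha=\inf\{n\ge1:M_n\ge1/\alpha\}.$$

### 2.3. Bounds on the ARL and the delay

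**Proposition 2.3.** *The process $M$ is an e-detector, meaning that $\mathbb E_{P,\infty}M_\tau\le\mathbb E_{P,\infty}\tau$ for all $P\in\mathcal P$ and all stopping times $\tau$. Hence $N_\alpha$ is valid.*

*Suppose that $\mathcal D_k$ has loss $\delta$, and that $Y_i=\log L^W(X_i)-\delta(X_i)$ satisfies $\mathbb E[Y_i\mid\mathcal F_{i-1}]\ge\mu>0$ for $i>\nu$. Put $g=a+\log|\mathcal D_k|+\log(k(k+1))$. Then*
$$\mu\,\mathcal J_L(N_\alpha)\le\begin{cases}g+c&\text{if }Y_i\le c\text{ for }i>\nu,\\ g+c+c\log(1+g/c)&\text{if }\mathbb E[(Y_i)_+^2\mid\mathcal F_{i-1}]\le c\mu\text{ for }i>\nu.\end{cases}$$

## 3. General exponential increments

Let $\Lambda$ be compact; the setting of (1) is covered by $\Lambda=\{0\}\cup[\lambda_L,\lambda_U]$. Choose positive $c_1\ge\max_\Lambda|\lambda|$ and $c_2\ge\max_\Lambda|\psi|$. Put $Z=c_1|s|+c_2v$, so that $|\log L^W|\le Z$.

**Theorem 3.1.** *There is a projected e-detector, not depending on $\alpha$ or on the post-change law, with the following property. Suppose the post-change data have drift $I$, and $\mathbb E[Z(X_i)\mathbf 1\{Z(X_i)>k\}\mid\mathcal F_{i-1}]\le t_k$ for $i>\nu$. Then for every $\alpha\in(0,1)$,*
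$$\mathcal J_L(N_\alpha)\le\inf_{k\in\mathbb N}\frac{\log(1/\alpha)+128k^3}{(I-2e^{-k}-2t_k)_+}.$$

**Corollary 3.2.** *Let the post-change data be iid from $Q$, with $\mathbb E_QZ<\infty$ and $I(Q)>0$. Then $\mathcal J_L(N_\alpha;Q)\le a/I(Q)+o(a)$. If $Z$ has an exponential moment, the remainder is $O(\ell^3)$. Moreover, $I(Q)=D(Q)$ if and only if $\mathbb E_Q[L^\lambda/L^{\lambda^{\rm op}}]\le1$ for all $\lambda\in\Lambda$.*

**Remark 3.3.** When $I(Q)=D(Q)$, bound (1) has the smaller remainder. To keep both guarantees, average $M$ with the detector of [24] tuned to $\alpha/2$. The average is an e-detector and satisfies all bounds for either component with $\alpha/2$ in place of $\alpha$.

## 4. Optimal delays for sub-Gaussian and sub-exponential classes

From now on the data are real and $L^\lambda(x)=e^{\lambda x-\lambda^2/2}$. With $\Lambda=[0,\infty)$, (2) defines the one-sided *sub-Gaussian class*. With $\Lambda=[0,\lambda_U]$, $0<\lambda_U<\infty$, it defines the one-sided *sub-exponential class*.

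### 4.1. The first-order constant

The next statement shows that $a/I(Q)$ is the right benchmark, even for a procedure that knows $Q$. It combines the duality of [15] with the argument of [14, 21].

**Proposition 4.1.** *If $\mathbb E_QX^2<\infty$ and $I(Q)>0$, then the supremum defining $I(Q)$ is attained, and every valid $N$ satisfies $I(Q)\mathcal J_P(N;Q)\ge a-2\ell-O(1)$ as $\alpha\to0$.*

### 4.2. The second-order term

Fix $0<p\le2$ and $b,B,I_0>0$, and let
$$\mathcal Q=\{Q:\ \mathbb E_Q\exp(|X/b|^p)\le B,\ \ I(Q)\ge I_0\}.$$
To exclude degenerate classes, assume that some $\mathcal N(\mu_0,1)$ with $\mu_0\in\Lambda$ satisfies both inequalities strictly. For $p=2$ this forces $b^2>2$. With $\mathcal J$ equal to either $\mathcal J_L$ or $\mathcal J_P$, define
$$\mathcal R(\alpha)=\inf_{N\text{ valid}}\ \sup_{Q\in\mathcal Q}\big\{I(Q)\,\mathcal J(N;Q)-\log(1/\alpha)\big\}.$$

**Theorem 4.2.** *As $\alpha\to0$, the following hold.*

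1. *For the sub-Gaussian class and $0<p<2$,*
$$\mathcal R(\alpha)\sim\frac1{3\pi}\int_0^\infty\big(\ell-(x/b)^p\big)_+^{3/2}dx=\frac{b\,\ell^{3/2+1/p}}{3\pi}\int_0^1(1-u^p)^{3/2}du.$$
2. *For the sub-Gaussian class and $p=2$, $\ \mathcal R(\alpha)\asymp\ell^2$.*
3. *For the sub-exponential class and $p=2$, $\ \mathcal R(\alpha)\sim\ell^2/(4\log\ell)$.*

*In each case the upper bound is attained by one projected e-detector depending only on $(\Lambda,p,b)$. That detector satisfies the same bound on $I\,\mathcal J_L-\log(1/\alpha)$ uniformly over all post-change processes with drift $I\ge I_0$ and $\mathbb E[\exp(|X_i/b|^p)\mid\mathcal F_{i-1}]\le B$ for $i>\nu$.*

For example, exponential tails in case 1 give $\mathcal R(\alpha)\sim\frac{2b}{15\pi}\ell^{5/2}$. The lower bounds use validity only under iid $\mathcal N(0,1)$ data. Protecting against the whole dependent class (2) therefore leaves these asymptotics unchanged.

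### 4.3. Small dictionaries from small determinants

For $S,d\ge1$, let $\Delta_0(S)=1$ and
$$\Delta_n(S)=\sup\frac{\det[e^{x_i\lambda_j}]_{i,j\le n}}{\exp(\sum_ix_i\lambda_i)},\qquad \mathcal V(S,d)=\sup_{n\ge0}\{nd+\log\Delta_n(S)\}.$$
The first supremum is over $x_1<\dots<x_n$ and $\lambda_1<\dots<\lambda_n$ with $(x_n-x_1)(\lambda_n-\lambda_1)\le S$. The quantity $\mathcal V$ controls the cost of unbiased rounding to relative precision about $e^{-d}$.

**Lemma 4.3 (Unbiased rounding).** *Let $U,\Gamma$ be compact intervals whose lengths have product at most $S$. Let $G\subset\Gamma$ be finite, $\beta>0$, and $V=\mathcal V(S,d+2)$. There is a set $\mathcal E$ of continuous functions on $U$ with*
$$\log|\mathcal E|\le V+S+1+\log(2\beta+2)+\log(|G|+1)$$
*and the following property. Every $F(x)=\sum_{\lambda\in G}c_\lambda e^{\lambda x}$ with $c_\lambda\ge0$ and $|\log F|\le\beta$ on $U$ is the mean of a random $f\in\mathcal E$ satisfying*
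$$|f-F|\le e^3(S+1)(V+2)e^{-d}F\quad\text{on }U.$$

**Lemma 4.4 (Determinant bounds).**

- (a) *$\mathcal V(S,d)\le9(S+d)^2$.*
- (b) *If $d\to\infty$ and $S=O(\sqrt d)$, then $\mathcal V(S,d)\le(1+o(1))\,d^2/\log d$.*
- (c) *If $d\to\infty$ and $S/d\to\infty$, then $\mathcal V(S,d)\le(1+o(1))\sqrt S\,(2d)^{3/2}/(3\pi)$.*

### 4.4. Lower bounds from distinguishable alternatives

Let $P_0=\mathcal N(0,1)$, with density $\phi$. The first lemma combines Lai's window argument [14] with a counting argument in the style of Rissanen [23]. The second supplies the alternatives.

**Lemma 4.5.** *Fix $\eta\in(0,1)$. For each $\alpha$, let $Q_1,\dots,Q_K$ have densities $q_j$, where $\log K\le\ell^{O(1)}$. Suppose that $I_j:=\mathrm{KL}(Q_j\|P_0)\ge I_0$, that $\mathbb E_{Q_j}\log^2(q_j/\phi)$ is uniformly bounded, and that*
$$\int(\sqrt{q_i}-\sqrt{q_j})^2\ge a^{-(1-\eta)}\quad(i\ne j). \tag{3}$$
*Then every valid $N$ satisfies $\max_jI_j\mathcal J_P(N;Q_j)\ge a+\log K-O(\ell)$.*

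**Lemma 4.6.** *Let $\mathcal H(\Gamma,d)$ be the logarithm of the largest number of Gaussian mixtures $\int\phi(\cdot-\lambda)\,\theta(d\lambda)$, with $\theta$ a sub-probability measure on $\Gamma$, whose pairwise $L^2$ distances are at least $e^{-d}/d$. As $d\to\infty$:*

- (a) *if $\Gamma$ is an interval of length $H$ with $1\le H\le d^{O(1)}$, then $\mathcal H(\Gamma,d)\ge(1-o(1))H(2d)^{3/2}/(3\pi)$;*
- (b) *$\mathcal H([0,\lambda_U],d)\ge(1-o(1))\,d^2/\log d$.*

## 5. Discussion

### 5.1. Computation

For a given $\alpha$, Theorem 4.2 uses a single dictionary, of size $\exp(\ell^{O(1)})=\alpha^{-o(1)}$. Each update solves a convex program for each starting time. This is far more expensive than the recursions of [24], and we do not claim that the detector is practical.

### 5.2. Future directions

We have not identified the constant in case 2, or the second-order term for the sub-exponential class when $p<2$. Our lower bounds concern $\psi(\lambda)=\lambda^2/2$ only. Lemmas 4.3 and 4.4 do not involve $\psi$, so they may be useful for other sub-$\psi$ classes. Finally, Theorem 4.2 is a minimax statement, and a fixed $Q$ can have a smaller remainder.

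## 6. Summary

Learning a mixture of increments improves the leading constant in (1) from $1/D(Q)$ to $1/I(Q)$, and the resulting bound holds without an iid assumption. For the classes in Theorem 4.2, projected e-detectors are also minimax to second order.

## Appendix A. Main proofs

### A.1. Proofs for statements in Section 2

**Proof of Proposition 2.3.** The vector $\tilde\rho_{n+1}$ has the same support as $\rho_n\in\mathcal C$, so its projection exists and is unique. The projection is continuous among vectors with a given support. Hence $\rho_n$ is $\mathcal F_{n-1}$-measurable.

*Validity.* Fix $P\in\mathcal P$. By (2), almost surely $\sum_f\rho(f)\mathbb E[f(X_n)\mid\mathcal F_{n-1}]\le1$ for all $\rho$ in a countable dense subset of $\mathcal C$. By continuity this holds for all $\rho\in\mathcal C$, including $\rho_n$. Each $E^{(j)}$ is therefore a nonnegative supermartingale started from $1$ at time $j-1$.

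For almost surely finite $\tau$, optional stopping gives $\mathbb EM_\tau\le\sum_j\mathbb P(\tau\ge j)=\mathbb E\tau$. For other $\tau$ there is nothing to prove. Validity follows by taking $\tau=N_\alpha$, as in [24, Theorem 2.4].

*A pathwise bound.* Csiszár's inequality [5] implies $\mathrm{KL}(\rho\|\Pi\tilde\rho)\le\mathrm{KL}(\rho\|\tilde\rho)$ for $\rho\in\mathcal C$. Thus $\mathrm{KL}(\rho\|\rho_j)\le\log|\mathcal D_k|$, and
$$\mathrm{KL}(\rho\|\rho_{i+1})\le\mathrm{KL}(\rho\|\rho_i)-\sum_f\rho(f)\log f(X_i)+\log\sum_f\rho_i(f)f(X_i).$$
Sum over $i$, with $\rho$ chosen as in Definition 2.2. This gives
$$\log E_n^{(\nu+1)}(\mathcal D_k)\ge\sum_{i=\nu+1}^nY_i-\log|\mathcal D_k|.$$
Let $r_n=g-\sum_{i=\nu+1}^{\nu+n}Y_i$ and $\tau=\inf\{n:r_n\le0\}$. Then $N_\alpha\le\nu+\tau$.

*The crossing time.* Set $\Phi(r)=0$ for $r\le0$. In the first case, put $\Phi(r)=r+c$ for $r>0$. Then $\Phi(r-y)\le\Phi(r)-y$ whenever $r>0$ and $y\le c$.

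In the second case, put $\Phi(r)=r+c+c\log(1+r/c)$ for $r>0$. This is concave on $(0,\infty)$, with $\Phi'(r)=1+c/(c+r)\le2$ and $\Phi(r)\ge c+r$. Using $2y-\Phi\le y^2/\Phi$, we get for $r>0$ and all $y$
$$\Phi(r-y)\le[\Phi(r)-\Phi'(r)y]_+\le\Phi(r)-\Phi'(r)y+\frac{y_+^2}{c+r}.$$

In both cases, $\mathbb E[\Phi(r_{n+1})\mid\mathcal F_{\nu+n}]\le\Phi(r_n)-\mu$ on $\{\tau>n\}$. Since $\Phi\ge0$, it follows that $\mu\,\mathbb E[\tau\mid\mathcal F_\nu]\le\Phi(g)$. ∎

### A.2. Proofs for statements in Section 3

**Proof of Theorem 3.1.** Expanding the exponential gives
$$L^W=\sum_{i,j\ge0}\theta_{ij}\frac{(c_1s)^i(c_2v)^j}{i!\,j!},\qquad \theta_{ij}=\int(\lambda/c_1)^i(-\psi(\lambda)/c_2)^j\,dW\in[-1,1].$$
On $\{Z\le k\}$, the terms with $i+j\ge6k$ contribute at most $\sum_{m\ge6k}k^m/m!\le(e/6)^{6k}\le e^{-4k}$. Drop these terms, and round the other coefficients toward zero to multiples of $e^{-5k}$. The resulting function $F$ satisfies $|F-L^W|\le2e^{-4k}$ on $\{Z\le k\}$.

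Let $\mathcal D_k$ consist of the functions
$$f=e^{-k}+(1-e^{-k})(F-2e^{-4k})_+\mathbf 1\{Z\le k\}$$
obtained as $W$ varies. There are at most $21k^2$ coefficients, each with at most $e^{6k}$ values, so $\log|\mathcal D_k|\le126k^3$. Since $f\le e^{-k}L^0+(1-e^{-k})L^W$, the point mass at $f$ belongs to $\mathcal C$.

On $\{Z\le k\}$ we have $L^W\ge e^{-k}$, so $f\ge(1-e^{-k})(1-4e^{-3k})L^W$. Since $-\log(1-u)\le1.25u$ for $0\le u\le1/e$, this gives $\log f\ge\log L^W-2e^{-k}$. On $\{Z>k\}$ we have $\log f=-k\ge\log L^W-2Z$.

Hence $\mathcal D_k$ has loss $\delta=2e^{-k}+2Z\mathbf 1\{Z>k\}$, and $\log L^W-\delta\le k$. Apply Proposition 2.3 with $c=k$, noting that $k+\log(k(k+1))\le2k^3$. ∎

**Proof of Corollary 3.2.** Take $t_k=\mathbb E_Q[Z\mathbf 1\{Z>k\}]$, which tends to zero, and let $I\uparrow I(Q)$ in Theorem 3.1. Choose $k=\lceil C\ell\rceil$. This proves the first claim. Under an exponential moment, a large $C$ gives $e^{-k}+t_k=O(1/a)$, which proves the second.

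For the last claim, any maximizer $W^*$ satisfies
$$\mathbb E_Q[L^\lambda/L^{W^*}]\le1\quad\text{for all }\lambda\in\Lambda. \tag{4}$$
Indeed, comparing $W^*$ with $(1-t)W^*+t\delta_\lambda$ gives $\mathbb E_Q\,t^{-1}\log(1+t(L^\lambda/L^{W^*}-1))\le0$. The integrand is at least $-2$ for $t\le1/2$, so Fatou's lemma applies as $t\downarrow0$. Conversely, (4) implies that $W^*$ is a maximizer, by Jensen's inequality. Apply this with $W^*=\delta_{\lambda^{\rm op}}$. ∎

### A.3. Proof of Theorem 4.2: upper bounds

We construct $\mathcal D_k$ for large $k$ and take $\mathcal D_k=\{1\}$ otherwise. All estimates are uniform in $W$.

*Step 1: discretization.* Let $T=b(2k)^{1/p}$ and $\bar\lambda=\min(T,\sup\Lambda)$. Let $G$ be an equally spaced grid from $0$ to $\bar\lambda$ with spacing at most $e^{-2k}$ and $|G|\le Te^{2k}+2$.

Given $W$, first move all mass above $\bar\lambda$ to $\bar\lambda$. This cannot decrease $L^W$ on $[-T,T]$. Next move each point to a nearest grid point, which changes $\log L^W$ by at most $2Te^{-2k}$ on $[-T,T]$. Finally, mix in the uniform law on $G$ with weight $e^{-k}$. The result $W'$ satisfies $\log L^{W'}\ge\log L^W-O(e^{-k})$ on $[-T,T]$.

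*Step 2: blocks.* In cases 2 and 3, use the single block
$$U_0=[-T,T],\qquad\Gamma_0=[0,\bar\lambda],\qquad\kappa_0=k.$$
In case 1, let $r=3\sqrt k$, $J=\lceil T/(\sqrt k\log k)\rceil$ and $H=T/J\sim\sqrt k\log k$. Use $U_0=[-T,0]$, $\Gamma_0=[0,r]$, $\kappa_0=k$, and for $1\le j\le J$,
$$U_j=[(j-1)H,jH],\qquad\Gamma_j=U_j+[-r,r],\qquad\kappa_j=\sqrt k+\big(k-((j-1)H/b)^p\big)_+.$$

Put $F_j=\int_{\Gamma_j}L^\lambda\,dW'$. We claim that on $U_j$,
$$(1-O(e^{-k}))L^{W'}\le F_j\le L^{W'}.$$
Only case 1 needs proof. For $x\in U_j$ and $\lambda\in G\setminus\Gamma_j$, we have $L^\lambda(x)\le e^{x_+^2/2-9k/2}$. The grid point nearest to $x_+$ contributes at least $e^{x_+^2/2-k}/(2|G|)$ to $L^{W'}(x)$. The ratio of these bounds is $O(Te^{-3k/2})$, which proves the claim. In all cases we also have $|\log F_j|\le k^{O(1)}$ on $U_j$.

*Step 3: rounding.* Apply Lemma 4.3 to $(U_j,\Gamma_j,G\cap\Gamma_j)$ with $S_j=|U_j||\Gamma_j|$ and $d_j=\kappa_j/2+C\log k$. This gives sets $\mathcal E_j$. By Lemma 4.4(a), a sufficiently large constant $C$ makes the relative error at most $e^{-\kappa_j/2}\le1/2$.

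Let $\mathcal D_k$ consist of all functions that equal $e^{-k}$ outside $[-T,T]$ and equal $e^{-k}+(1-e^{-k})(f_j)_+$ on $U_j$, with $f_j\in\mathcal E_j$. Shared endpoints are assigned to the left block.

Draw each $f_j$ with mean $F_j$, as in the lemma. The resulting random $f\in\mathcal D_k$ has mean at most $e^{-k}L^0+(1-e^{-k})L^{W'}$, so its law lies in $\mathcal C$. We have $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, and $\log L^W(x)\le x^2/2$. Hence $\mathcal D_k$ has loss
$$\delta(x)=\begin{cases}O(e^{-k})+e^{-\kappa_j},&x\in U_j,\\ x^2/2+k,&|x|>T.\end{cases}$$

*Step 4: the delay.* For $|x|>T$ we have $|x/b|^p>2k$, so $x^2/2+k=O(e^{-k}\exp(|x/b|^p))$. For $j\ge1$, Markov's inequality gives
$$e^{-\kappa_j}\,\mathbb P(X_i\in U_j\mid\mathcal F_{i-1})\le Be^{-k-\sqrt k}.$$
Since $J=k^{O(1)}$, we obtain $\mathbb E[\delta(X_i)\mid\mathcal F_{i-1}]=O(e^{-k})$ for $i>\nu$.

Take $k=\lceil\ell\rceil$. Since $(Y_i)_+\le X_i^2/2$, the second bound of Proposition 2.3 applies with $\mu=I-O(1/a)$ and a constant $c$. Using $I\ge I_0$,
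$$I\,\mathcal J_L(N_\alpha)\le(1+O(1/a))\big(a+\log|\mathcal D_k|+O(\ell)\big). \tag{5}$$

*Step 5: counting.* In case 2, $S_0=O(k)$, so $\log|\mathcal D_k|=O(k^2)$ by Lemma 4.4(a). In case 3, $S_0=O(\sqrt k)$ and $d_0\sim k/2$, so $\log|\mathcal D_k|\le(1+o(1))k^2/(4\log k)$ by Lemma 4.4(b).

In case 1, Lemma 4.4(c) applies uniformly to all blocks. Since $S_0=3T\sqrt k$ and $\sqrt k=o(T)$, we have $\log|\mathcal E_0|=o(Tk^{3/2})$. For $j\ge1$ we have $S_j\sim H^2$, and so
$$\log|\mathcal E_j|\le(1+o(1))\frac{H\kappa_j^{3/2}}{3\pi}+O(H^2).$$
The last terms sum to $O(TH)=o(Tk^{3/2})$. The main terms form a Riemann sum, which gives
$$\log|\mathcal D_k|\le\frac{1+o(1)}{3\pi}\int_0^\infty\big(k-(x/b)^p\big)_+^{3/2}dx.$$
Substitute these bounds in (5). For iid data, Proposition 4.1 allows $I=I(Q)$. ∎

### A.4. Proof of Theorem 4.2: lower bounds

We use laws $Q_W$ with density $L^W\phi=\int\phi(\cdot-\lambda)\,dW$. Jensen's inequality gives $\mathbb E_{Q_W}\log(L^{W'}/L^W)\le0$ for every $W'$, so $I(Q_W)=\mathrm{KL}(Q_W\|P_0)$.

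Each $W$ will consist of a small measure, called the *perturbation*, with the remaining mass placed at $\mu_0$. We will arrange that the perturbation contributes $o(1)$ to $\mathbb E\exp(|X/b|^p)$. Its mass is then also $o(1)$, and
$$I(Q_W)\ge\mathbb E_{Q_W}\log L^{\mu_0}\ge\mu_0^2/2-o(1).$$
Hence $Q_W\in\mathcal Q$ for small $\alpha$. The second-moment condition of Lemma 4.5 follows from $\log(L^{\mu_0}/2)\le\log L^W\le x^2/2$.

It remains to find enough such laws satisfying (3); surplus ones are discarded. Fix $\eta\in(0,1/4)$ and let $\xi\sim P_0$.

*Cases 2 and 3.* Use perturbations $w\theta$, with $\theta$ from a packing in Lemma 4.6 with parameters $(\Gamma,d)$, where $d\le\ell/2$. By pigeonhole, we may keep a subfamily whose total masses differ by at most $e^{-2\ell}$. This reduces $\log K$ by $O(\ell)$.

Two retained densities are at $L^2$ distance at least $w(e^{-d}/d-e^{-2\ell})\ge we^{-d}/(2d)$. Both are bounded by $1$, so the left side of (3) is at least $w^2e^{-2d}/(16d^2)$.

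In case 3, take $\Gamma=[0,\lambda_U]$, $w=1/\ell$ and $d=(1-2\eta)\ell/2$. The perturbation contributes $O(w)$ to the tail moment, and (3) holds. Lemma 4.6(b) gives $\log K\ge(1-o(1))(1-2\eta)^2\ell^2/(4\log\ell)$. Apply Lemma 4.5 and let $\eta\downarrow0$.

In case 2, take $\Gamma=[0,\frac13\sqrt{(b^2-2)\ell}]$, $w=e^{-\ell/8}$ and $d=\ell/8$. Since
$$\mathbb E\exp((\xi+\lambda)^2/b^2)=(1-2/b^2)^{-1/2}\exp(\lambda^2/(b^2-2)),$$
the perturbation contributes $O(e^{\ell/9-\ell/8})$. Again (3) holds, and Lemma 4.6(a) gives $\log K\ge c\ell^2$ for some $c>0$. Apply Lemma 4.5.

*Case 1.* Fix an integer $J$, and put $H=b\ell^{1/p}/J$ and $r=3\sqrt\ell=o(H)$. For $j\ge2$, let $U_j=[(j-1)H,jH]$, $u_j=(j/J)^p$, and
$$w_j=e^{-(1+2\eta)u_j\ell},\qquad 2d_j=[1-2\eta-(1+2\eta)u_j]\,\ell.$$
Keep only those $j$ with $d_j>0$. For each, take a packing from Lemma 4.6(a) with $d=d_j$ and $\Gamma=[(j-1)H+r,\,jH-r]$. Use all perturbations $\sum_jw_j\theta_j$, with $\theta_j$ in the $j$th packing.

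Because $p<2$, we have $\mathbb E\exp(|(\xi+\lambda)/b|^p)\le C_\eta\exp((1+\eta)(\lambda/b)^p)$. Block $j$ therefore contributes $O(e^{-\eta u_j\ell})$ to the tail moment, as required.

Suppose two densities $q,q'$ differ in block $j$. A translate of $\phi$ centred at distance at least $r$ from a set has supremum and $L^2$ norm at most $e^{-9\ell/2}$ on that set. Also $w_je^{-d_j}\ge e^{-\ell}$. For large $\ell$, it follows that $q,q'\le w_j$ on $U_j$, and
$$\|q-q'\|_{L^2(U_j)}\ge w_je^{-d_j}/d_j-3e^{-9\ell/2}\ge w_je^{-d_j}/(2d_j).$$
Hence
$$\int(\sqrt q-\sqrt{q'})^2\ge\frac{w_je^{-2d_j}}{16d_j^2}=\frac{a^{-(1-2\eta)}}{16d_j^2},$$
which implies (3). Lemma 4.6(a) gives
$$\log K\ge(1-o(1))\frac{b\,\ell^{3/2+1/p}}{3\pi}\cdot\frac1J\sum_{j\ge2}\big[1-2\eta-(1+2\eta)(j/J)^p\big]_+^{3/2}.$$
Apply Lemma 4.5, then let $J\to\infty$ and $\eta\downarrow0$. ∎

## Appendix B. Remaining proofs

### B.1. Rounding and determinants

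**Proof of Lemma 4.3.** We normalize the kernel $e^{\lambda x}$, apply Gaussian elimination as in cross approximation [1, 7], and sample the remainder as in Maurey's method [18].

*A coarse reference function.* Let $\lambda_0=\min\Gamma$ and $J=\lceil S\rceil$. Divide $U$ into equal cells by points $u_0<\dots<u_J$. The function $\log F(x)-\lambda_0x$ is nondecreasing and rises by at most $1$ on each cell. Let $z_j$ be its floor at $u_j$, let $z$ interpolate the $z_j$ linearly, and put $R(x)=e^{\lambda_0x+z(x)}$.

Since $z_{j+1}-z_j\in\{0,1\}$, there are at most $(2\beta+2)2^J$ possible functions $R$. Also $R\le eF$ on $U$, and $F(u_j)\le eR(u_j)$.

*Normalization.* Let $m_\lambda=\max_Ue^{\lambda x}/R(x)$ and $A(x,\lambda)=e^{\lambda x}/(R(x)m_\lambda)\in(0,1]$. Since $z$ is nondecreasing, $m_\lambda\le e\sum_{j<J}e^{\lambda u_j}/R(u_j)$. Thus $\sum_\lambda c_\lambda m_\lambda\le e^2J$. After appending one zero column to $A$, we can write
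$$F(x)=e^2J\,R(x)\sum_\lambda\omega_\lambda A(x,\lambda)$$
for a probability vector $\omega$.

Every $n\times n$ minor of $A$ has absolute value at most $\Delta_n(S)$. Indeed, after sorting its rows and columns, a nonzero minor equals the ratio defining $\Delta_n$ multiplied by $\prod_iA(x_i,\lambda_i)\le1$.

*Elimination.* Start from $A_0=A$. While $\max|A_{i-1}|>e^{-d}$, choose a maximizing entry $p_i=A_{i-1}(x_i,\lambda_i)$ and set
$$h_i(x)=A_{i-1}(x,\lambda_i)/p_i,\qquad A_i(x,\lambda)=A_{i-1}(x,\lambda)-h_i(x)A_{i-1}(x_i,\lambda).$$
Then $|h_i|\le1$. Each step annihilates a new column, so the process stops at some $n$ with $|A_n|\le e^{-d}$. The process depends on $F$ only through $R$. The product of the pivots is, up to sign, a minor of $A$. Hence
$$5^n\le\prod_{i\le n}5|p_i|e^d\le e^{n(d+2)}\Delta_n(S)\le e^V, \tag{6}$$
and in particular $n\le V$.

*Rounding.* Put $\theta_i=\sum_\lambda\omega_\lambda A_{i-1}(x_i,\lambda)$, so that $|\theta_i|\le|p_i|$. Round $\theta_i$ randomly and without bias to a neighbouring multiple $\tilde\theta_i$ of $e^{-d}$. Draw $\tilde\lambda\sim\omega$, and set
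$$f=e^2JR\Big(\sum_{i\le n}\tilde\theta_ih_i+A_n(\cdot,\tilde\lambda)\Big).$$
Then $\mathbb Ef=F$, and $|f-F|\le e^2JR\,(n+2)e^{-d}\le e^3(S+1)(V+2)e^{-d}F$.

Given $R$, each $\tilde\theta_i$ has at most $2\lceil|p_i|e^d\rceil+1\le5|p_i|e^d$ possible values. By (6), each $R$ produces at most $e^V(|G|+1)$ functions. ∎

**Proof of Lemma 4.4.** *(a) and (b).* Let $\mathsf X=\operatorname{diag}(x_i)$ and $\mathsf L=\operatorname{diag}(\lambda_i)$. The Harish-Chandra–Itzykson–Zuber formula [9] states that
$$\det[e^{x_i\lambda_j}]=\frac{\prod_{i<j}(x_j-x_i)(\lambda_j-\lambda_i)}{\prod_{i<n}i!}\int e^{\operatorname{tr}(\mathsf X\mathsf U\mathsf L\mathsf U^*)}d\mathsf U,$$
where $d\mathsf U$ is Haar probability measure on the unitary group. The matrix $(|\mathsf U_{ij}|^2)$ is doubly stochastic, so the trace is at most $\sum_ix_i\lambda_i$. Thus $\Delta_n(S)\le\prod_{i<n}S^i/i!$, and
$$\mathcal V(S,d)\le\sum_{i\ge0}\big(d+\log(S^i/i!)\big)_+.$$
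Each term is at most $d+S$. Since $S^i/i!\le(eS/i)^i$, the terms vanish for $i\ge\max(e^2S,d)$. This proves (a).

Under the assumptions of (b), the terms with $i\le d/\log^2d$ sum to $o(d^2/\log d)$. Each later term is at most $(d-i(\frac12-o(1))\log d)_+$, uniformly in $i$. These bounds sum to $(1+o(1))d^2/\log d$.

*(c).* Rescale $x$ and $\lambda$ reciprocally so that both have range at most $\sqrt S$. The ratio defining $\Delta_n$ equals $\det[\phi(x_i-\lambda_j)]/\prod_i\phi(x_i-\lambda_i)$. By the Karlin–McGregor theorem [13], this is the probability $\mathsf p_n$ that independent Brownian bridges on $[0,1]$, running from $\lambda_i$ to $x_i$, never meet. In terms of standard bridges $B_i$, the event is
$$B_i(t)-B_{i+1}(t)<(1-t)(\lambda_{i+1}-\lambda_i)+t(x_{i+1}-x_i)\quad\text{for all }i<n,\ t\in[0,1].$$
We use three properties of $\mathsf p_n$.

- It is nondecreasing in every gap.
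- It is log-concave in the vector of gaps. The constraints are jointly convex in gaps and paths, and Gaussian measures are log-concave [2].
- It is at most the product of the corresponding probabilities for disjoint groups of paths. In particular, $\Delta_{n+n'}\le\Delta_n\Delta_{n'}$.

When all gaps equal $\sqrt t$, the determinant is of Vandermonde type, and
$$\log\mathsf p_m=-\sum_{i=1}^{m-1}(m-i)\,u(it),\qquad u(y):=-\log(1-e^{-y}),\qquad\int_0^\infty u=\frac{\pi^2}6. \tag{7}$$

Let $m\le n$ and $n'=n-m+1$. There are $n'$ windows of $m$ consecutive paths. Grouping them by their first index modulo $m$ gives $m$ families of disjoint windows. Hence $\mathsf p_n^m$ is at most the product of the $n'$ window probabilities.

Every coordinate of the average of the windows' gap vectors is at most $\sqrt S/n'$, because the corresponding sum telescopes. Log-concavity, monotonicity and (7) now give
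$$\log\Delta_n(S)\le-n'\sum_{i=1}^{m-1}(1-i/m)\,u(it),\qquad t=S/n'^2. \tag{8}$$

Take $m=\lceil d^{3/4}S^{1/4}\rceil$ and write $n=z\sqrt{Sd}$. Fix $\epsilon\in(0,1)$. Uniformly over $z\in[\epsilon,2]$, we have $m=o(n)$, $t\to0$ and $mt\to\infty$. By comparison with the integral in (7), the sum in (8) is at least $(1-o(1))\pi^2/(6t)$. Therefore
$$nd+\log\Delta_n(S)\le\sqrt S\,d^{3/2}\big(z-\pi^2z^3/6+o(1)\big).$$

This is negative at $n_0=\lceil\sqrt{Sd}\rceil$. By submultiplicativity, only $n<n_0$ matters in the definition of $\mathcal V$. For $z<\epsilon$, use $\Delta_n\le1$ to get the bound $\epsilon\sqrt Sd^{3/2}$. Since $\max_{z\ge0}(z-\pi^2z^3/6)=2^{3/2}/(3\pi)$, taking $\epsilon$ small proves (c). ∎

### B.2. Information bounds and packings

We first record two facts. Let $N$ have ARL at least $1/\alpha$ under iid sampling from $P$. Let $h=\lceil a^2\rceil$, with $\alpha$ small enough that $h\alpha<1$.

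First, some multiple $\nu$ of $h$ satisfies
$$\mathbb P_{P,\infty}(N>\nu)>0\quad\text{and}\quad\mathbb P_{P,\infty}(N\le\nu+h\mid N>\nu)\le h\alpha. \tag{9}$$
Otherwise $\mathbb EN\le h\sum_{i\ge0}\mathbb P(N>ih)<h\sum_{i\ge0}(1-h\alpha)^i=1/\alpha$.

Second, let $\mathbb P'$ and $\mathbb Q'$ be the no-change law and the law with a change to $Q$ at $\nu$, both conditioned on $\{N>\nu\}$. They agree on $\mathcal F_\nu$. Write $\tau=N-\nu$, so that $\mathbb E_{\mathbb Q'}\tau\le\mathcal J_P(N;Q)$. For a bounded stopping time $\sigma$ of $(\mathcal F_{\nu+n})$ and an event $A\in\mathcal F_{\nu+\sigma}$, Wald's identity and data processing give
$$\mathrm{KL}(Q\|P)\,\mathbb E_{\mathbb Q'}\sigma\ge\mathbb Q'(A)\log\frac1{\mathbb P'(A)}-\log2. \tag{10}$$

**Proof of Proposition 4.1.** If $\Lambda$ is unbounded, add the point $\infty$ with $L^\infty=0$. Since $\log L^W\le x^2/2$, Fatou's lemma shows that $W\mapsto\mathbb E_Q\log L^W$ is weakly upper semicontinuous. A maximizer $W^*$ therefore exists. It has no mass at $\infty$, since renormalizing would increase the objective.

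By (4), $P^*:=Q/L^{W^*}$ is a sub-probability measure with $\int e^{\lambda x}dP^*\le e^{\lambda^2/2}$ on $\Lambda$. Given $\epsilon\in(0,1)$, choose a positive $\lambda_0\in\Lambda$ with $(1-\epsilon)e^{\lambda_0^2/2}\le1-\epsilon/2$. Then choose $y>0$ with $e^{-\lambda_0y}\le\epsilon/2$. Let $P$ be $(1-\epsilon)P^*$ with the missing mass placed at $-y$.

The moment generating function of $P$ is at most $1$ at $\lambda_0$, and hence on $[0,\lambda_0]$ by convexity. For larger $\lambda\in\Lambda$ it is at most $(1-\epsilon)e^{\lambda^2/2}+\epsilon/2$. So iid sampling from $P$ belongs to $\mathcal P$, and $\mathrm{KL}(Q\|P)\le I(Q)-\log(1-\epsilon)$.

We may assume $\mathcal J_P\le a/I(Q)$. Apply (10) with $\sigma=\tau\wedge h$ and $A=\{\tau\le h\}$. Using (9) and Markov's inequality, and letting $\epsilon\downarrow0$,
$$I(Q)\mathcal J_P\ge(1-\mathcal J_P/h)(a-\log h)-\log2\ge a-2\ell-O(1).\qquad∎$$

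**Proof of Lemma 4.5.** Write $\mathcal J_j=\mathcal J_P(N;Q_j)$. We may assume $I_j\mathcal J_j\le2a$ for all $j$. Use (9) with $P=P_0$.

Let $m=\lceil a^{1-\eta/2}\rceil$, and let $\hat\jmath$ be a maximum likelihood index based on $X_{\nu+1},\dots,X_{\nu+m}$. By (3) and a union bound,
$$\mathbb Q_j'(\hat\jmath\ne j)\le\sum_{i\ne j}\Big(\int\sqrt{q_iq_j}\Big)^m\le K\exp(-a^{\eta/2}/2)=O(1/a).$$
The events $A_j=\{\tau\le h,\ \hat\jmath=j\}$ are disjoint, so some $j$ has $\mathbb P'(A_j)\le h\alpha/K$. For this $j$, Markov's inequality gives $\mathbb Q_j'(A_j)=1-O(1/a)$.

Next, split according to whether the log-likelihood ratio of $Q_j$ to $P_0$ on those $m$ observations exceeds $a/2$. A change of measure and Chebyshev's inequality give
$$\mathbb Q_j'(\tau\le m)\le e^{a/2}h\alpha+O(m/a^2)=O(1/a).$$
Thus $\sigma=m\vee(\tau\wedge h)$ has $\mathbb Q_j'$-mean at most $\mathcal J_j+O(1)$. Since $A_j\in\mathcal F_{\nu+\sigma}$ and $I_j$ is bounded, (10) yields
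$$I_j\mathcal J_j\ge(1-O(1/a))(a+\log K-\log h)-O(1)=a+\log K-O(\ell).\qquad∎$$

**Proof of Lemma 4.6.** Fix $n$ points $\lambda_j\in\Gamma$ and $n$ real points $x_i$. For $\theta\in[0,1/n]^n$, let $g_\theta=\sum_j\theta_j\phi(\cdot-\lambda_j)$. Take a maximal set $\Theta$ whose vectors $(g_\theta(x_i))_i$ are more than $e^{-d}$ apart in the maximum norm. Cubes of side $2e^{-d}$ around these vectors cover the image of $[0,1/n]^n$. Comparing volumes,
$$\log|\Theta|\ge nd+\log|\det[\phi(x_i-\lambda_j)]|-n\log(2n). \tag{11}$$

Let $g$ be the difference of two distinct members. Its Fourier transform satisfies $|\hat g(\omega)|\le e^{-\omega^2/2}$. Split the inversion integral at $|\omega|=2\sqrt d$, and apply Cauchy–Schwarz and Plancherel to the inner part:
$$e^{-d}<\|g\|_\infty\le d^{1/4}\|g\|_2+e^{-2d}.$$
So $\|g\|_2\ge e^{-d}/d$ for large $d$, and (11) is a lower bound on $\mathcal H(\Gamma,d)$.

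*(a)* Take $x_i=\lambda_i$ with spacing $H/n$. By (7) and the monotonicity of $u$, the log-determinant is at least $-n-\pi^2n^3/(6H^2)$. With $n=\lfloor H\sqrt{2d}/\pi\rfloor$, the right side of (11) is at least $n(2d/3-O(\log d))$. This proves (a).

*(b)* Take $\lambda_j=j\lambda_U/n$ and $x_i=i/\sqrt n$ for $0\le i,j<n$, and put $t=\lambda_Un^{-3/2}$. Then
$$\det[e^{x_i\lambda_j}]=\prod_{i<j}(e^{jt}-e^{it})\ge t^{n(n-1)/2}\prod_{j<n}j!.$$
The Gaussian row and column factors contribute $e^{-O(n^2)}$, so
$$\log\det[\phi(x_i-\lambda_j)]\ge-\tfrac14n^2\log n-O(n^2).$$
With $n=\lfloor2d/\log d\rfloor$, (11) gives $\log|\Theta|\ge(1-o(1))\,d^2/\log d$. ∎
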